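# Small Constant Depth Circuits Cannot Learn Depth-Three Formulas from Uniform Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Linial, Mansour, and Nisan learns $AC^0$ from quasi-polynomially many uniform examples. Its prediction is a single threshold gate applied to the labels. We prove, with no unproven assumption, that this gate cannot be replaced by a small AND/OR circuit. For every constant $D$, no circuit of depth $D$ and size $2^{n^{1/(D+34)}}$ predicts all depth-three formulas with $n$ gates from uniform examples with success probability above $1/2+n^{-\Omega(\log n)}$. This holds even if computation on the unlabeled points is free. Depth three is the least depth for which it is true.

The proof constructs a random depth-three formula that is a weak pseudorandom function against circuits of depth $D$ and size $2^{n^{\Omega(1/D)}}$. Against such circuits, a variant is pseudorandom, with inverse polynomial error, on every fixed set of inputs whose pairwise distances are linear in $n$. With a larger constant depth, distances $n/\mathrm{polylog}(n)$ suffice.

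**Key Words and Phrases:** $AC^0$ circuits, learning, lower bounds, natural proofs, switching lemma, weak pseudorandom functions.

## 1. Introduction

Linial, Mansour, and Nisan [12] showed that the Fourier spectrum of an $AC^0$ function is concentrated on low degrees. Two consequences limit how random such a function can look. It can be learned from $n^{\mathrm{polylog}(n)}$ uniform examples. It can also be told from a random function by comparing its values at two neighboring points.

These two attacks use different resources. The second compares two bits. The first adds up a quasi-polynomial number of faint correlations, and [12] lists this use of real arithmetic among its key ideas. For DNF the arithmetic can be avoided, since it is enough to discard the short terms that contradict the sample [20]. We ask whether it can be avoided at larger depths. In particular, can constant depth circuits of quasi-polynomial size learn $AC^0$?

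They cannot, and the size they need is exponential in a power of $n$. The reason is the following lemma, stated here in its simplest form. It turns a bound on pairs of points into pseudorandomness against large circuits, at the cost of two levels of gates.

**MAIN LEMMA (SPECIAL CASE).** *Let $\lambda$ be an integer, and let $\tau$ be a random Boolean function with $\Pr[\tau(x)=1]=a$ for all $x$, where $0<a\le\lambda^{-4}$. There is a random formula $F$, an OR of at most $6\lambda^4$ ANDs, each of at most $3\lambda/a$ independent copies of $\neg\tau$, with the following property. Suppose that the points $x_1,\dots,x_m$ satisfy*

$$\Pr[\tau(x_s)=\tau(x_{s'})=1]\le a\lambda^{-4}\qquad\text{for all } s\ne s'.$$

*Then, for fixed $D$ and large $\lambda$, no circuit of depth $D$ and size $2^{\lambda^{1/(2D+7)}}$ distinguishes $(F(x_1),\dots,F(x_m))$ from a uniform string with advantage above $1/\lambda$.*

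The first application is to learning (Theorem 1). A predictor of depth $D$ for depth-three formulas with $n$ gates needs size more than $2^{n^{1/(D+34)}}$, even to gain an inverse polynomial advantage over guessing. The exponent has the same form as in the lower bound for parity. Improving its order in $D$ would show that $NP$ has no polynomial-size formulas.

The proof has three ingredients.

The first is the choice of $F$. Its ANDs have slowly and geometrically decreasing densities. Starting from a uniform string, we put them in place one at a time, and at each step the remaining true randomness is much denser than the AND being inserted. This adapts the iterative scheme of Ajtai and Wigderson [2] to depth three. The shape of $F$ recalls the resilient functions of Ajtai and Linial [1].

The second is a degree bound for a circuit whose free variables form a pseudorandom set, and whose other variables are random but may be 1 with exponentially small probability. Kelley [10] and Lyu [14] proved switching lemmas for such sets over a balanced background, to be applied one level at a time. That procedure would pay for the bias at every level, which we cannot afford. We treat all levels with one set and pay once. The counting borrows the "first satisfied term" device of Razborov [16].

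The third is a Taylor expansion. It makes the error of a step of higher order than the size of the step, so the errors can be summed. Similar accounting appears in [5] and [15]. The coefficient bound we need is a pointwise analogue of a bound of Tal [19].

The closest earlier result is that of Degwekar, Vaikuntanathan, and Vasudevan [7]. They constructed weak pseudorandom functions in $AC^0$ that are unconditionally secure against polynomial-size $AC^0$. Under cryptographic assumptions, learning $AC^0$ is hard for general algorithms [11], already at depth three [3], but by [12] such hardness is at most quasi-polynomial. The unconditional constructions that fool constant depth circuits reading the whole truth table lie outside $AC^0$: they use parity gates [17], or have depth $d$ and size $2^{n^{O(1/d)}}$ [13]. See also [6]. We know of no earlier bound beyond quasi-polynomial for constant depth learners of $AC^0$.

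Our lower bound concerns random examples and learners made of AND and OR gates. It does not cover membership queries, or learners that apply parity gates to the labels.

The Main Lemma has three further consequences. In each, the distinguisher has an arbitrary constant depth $D$.

1. There is a weak pseudorandom function, of depth three for each key, that is secure against size $2^{n^{\Omega(1/D)}}$ with advantage $n^{-\Omega(\log n)}$.
2. Polynomial-size circuits of depth $d\ge3$ can be pseudorandom against size $2^{n^{\Omega(1/D)}}$, with error $1/n$, on every fixed set with pairwise distances $\Omega(n/\log^{d-3}n)$. The neighboring-points attack excludes distances $o(n/\log^{d-1}n)$.
3. No $AC^0$-natural proof gives superpolynomial lower bounds for depth-three circuits whose inputs are parities.

Section 2 fixes notation. Section 3 proves the Main Lemma, Section 4 applies it to learning, and Section 5 derives the other consequences and shows where the results are tight.

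## 2. Notation

**2.1. DERIVATIVES.** Boolean functions take values in $\{0,1\}$. We identify $\{0,1\}^m$ with the subsets of $[m]=\{1,\dots,m\}$. For a Boolean function $h$ and sets $Z,J\subseteq[m]$, let

$$\partial_Jh(Z)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}h(Z\cup I),\qquad \Gamma_i(h,Z)=\sum_{|J|=i}|\partial_Jh(Z)|.$$

The derivative vanishes if $J$ meets $Z$. Since $|\partial_Jh(Z)|\le2^{|J|}$, we always have $\Gamma_i(h,Z)\le(2m)^i$. Möbius inversion gives

$$h(Z\cup T)=\sum_{J\subseteq T}\partial_Jh(Z).\tag{1}$$

For $J'\subseteq J$, the definition gives

$$\partial_Jh(Z)=\sum_{I\subseteq J'}(-1)^{|J'\setminus I|}\,\partial_{J\setminus J'}h(Z\cup I).\tag{2}$$

A *flip* of $h$ at $Z$ is an inclusion-minimal set $J$ with $h(Z\cup J)\ne h(Z)$. A flip is nonempty, is disjoint from $Z$, and has $|\partial_Jh(Z)|=1$. Hence $h$ has at most $\Gamma_i(h,Z)$ flips of size $i$ at $Z$.

**2.2. CIRCUITS.** The *nodes* of a circuit on $m$ variables are the $2m$ literals, the two constants, and its *gates*, which are ANDs and ORs of unbounded fanin. The *size* is the number of nodes, so size at most $2^\ell$ implies $2m\le2^\ell$. Literals and constants have *height* zero, and a gate is one higher than its highest child. The *depth* is the largest height. Stated sizes and depths are upper bounds. Fixing variables increases neither.

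Given a random function $F$ and points $x_1,\dots,x_m$, the *advantage* of a circuit $A$ is

$$\bigl|\Pr[A(F(x_1),\dots,F(x_m))=1]-\Pr[A(z)=1]\bigr|,$$

where $z$ is uniform in $\{0,1\}^m$. The circuit may depend on the points.

**2.3. RANDOM RESTRICTIONS.** We write $Y\sim\mu_q$ when $Y$ contains each element of $[m]$ independently with probability $q$. A *$\pi$-random restriction* $\rho$ independently leaves each variable free with probability $\pi$, and otherwise assigns it a uniform bit. The restricted function is $h_\rho$, and $DT(h)$ is the decision tree depth of $h$.

**2.4. MISCELLANEOUS.** Logarithms are to base 2, and $x(i)$ is the $i$th coordinate of $x$.

For each $w\ge1$, fix a $w\times5w$ matrix $H_w$ over $\mathbf F_2$ in which every nonempty sum of rows has weight at least $w$. A random matrix has this property with positive probability, since each such sum has smaller weight with probability at most $2^{-1.3w}$.

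## 3. Main Lemma

The one substantial result that we import is the sharp switching lemma for circuits, due to Håstad [9] and put in this form by Rossman [18]. The statement below also follows from [8, Theorem 1.1], by unfolding the circuit into a formula of size at most $2^{D\ell}$.

**LEMMA 1 (HÅSTAD, ROSSMAN).** *For every $D\ge1$ there is $c_D\ge1$ with the following property. If $h$ has a circuit of depth $D$ and size $2^\ell$, where $\ell\ge1$, and $\rho$ is a $\pi$-random restriction, then for every integer $t\ge1$,*

$$\Pr[DT(h_\rho)\ge t]\le(c_D\,\pi\,\ell^{D-1})^t.$$

We combine it with a bound on the derivatives of a decision tree.

**LEMMA 2.** *If $DT(h)\le t$, then $\Gamma_i(h,\varnothing)\le(2t)^i$.*

PROOF. The number $\partial_Jh(\varnothing)$ is the coefficient of $\prod_{s\in J}z_s$ in the multilinear polynomial for $h$. This polynomial is a sum, over the accepting leaves, of products of factors $z_s$ and $1-z_s$.

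A leaf is determined by the steps of its path at which the answer is 1. So at most $\binom tk$ leaves have exactly $k$ such steps. Each of them contributes at most $\binom{t-k}{i-k}$ monomials of degree $i$, with coefficients $\pm1$. Summing over $k$ gives $2^i\binom ti\le(2t)^i$. □

In Lemmas 3–6, $A$ is a circuit on $m$ variables of depth $D$ and size $2^\ell$, where $\ell$ is an integer that is sufficiently large in terms of $D$. We fix $0<q\le1/2$ and put

$$K=\ell^2,\qquad L=\ell^{D+3}.$$

No positive lower bound on $q$ is assumed. Call a set $Y$ *regular* if

$$\Gamma_i(h,Y\cup U)\le(L/q)^i$$

for every node $h$ of $A$, every set $U$ with $|U|\le K$, and every $1\le i\le K$.

**LEMMA 3.** *A set $Y\sim\mu_q$ is regular with probability at least $1-2^{-K}$.*

PROOF. Fix $h$ and $U$, and let $h'(Z)=h(Z\cup U)$. Put

$$\pi=\frac1{2c_D\ell^{D-1}},\qquad p_0=\frac{q\pi}{1-q},\qquad t=4K\ell.$$

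Choose $B\sim\mu_{p_0}$ independently of $Y$. Let $\rho$ assign 1 on $Y$, leave $B\setminus Y$ free, and assign 0 elsewhere. Each variable is then, independently, free with probability $q\pi$ and 1 with probability $q$.

The same distribution arises in two stages. First leave each variable free with probability $q$, assign it 1 with probability $q(1+\pi)/2$, and assign it 0 otherwise. Then apply a $\pi$-random restriction. Lemma 1, applied after the first stage, gives $\Pr[DT(h'_\rho)\ge t]\le2^{-t}$.

Let $\epsilon(Y)$ be the probability of this event conditional on $Y$. By Markov's inequality, $\epsilon(Y)\le2^{-K\ell}$ except with probability $2^{K\ell-t}$. For such $Y$ and $1\le i\le K$, Lemma 2 gives

$$p_0^i\,\Gamma_i(h',Y)=E_B\sum_{J\subseteq B,\,|J|=i}|\partial_Jh'(Y)|\le(2t)^i+\epsilon(Y)(2m)^i\le(3t)^i.$$

Now $\Gamma_i(h',Y)=\Gamma_i(h,Y\cup U)$, and $3t/p_0\le24c_D\ell^{D+2}/q\le L/q$.

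There are at most $2^\ell(m+1)^K\le2^{\ell+K\ell}$ pairs $(h,U)$. The total failure probability is therefore at most $2^{\ell+2K\ell-t}\le2^{-K}$. □

Regularity controls derivatives of order at most $K$. Our next goal is to show that all nonzero derivatives of higher order are covered by a small family of $K$-element sets. Here we use the structure of the circuit.

A child $h$ *decides* a gate $g$ at $Z$ if $g$ is an OR and $h(Z)=1$, or if $g$ is an AND and $h(Z)=0$. The value of $g$ records exactly whether it has a deciding child. Order the children of each gate, and let $g[Z]$ be the first deciding child, when there is one.

A *$g$-run from $Z$* is a possibly empty sequence of sets $J_1,\dots,J_e$ such that, with $Z_0=Z$ and $Z_i=Z_{i-1}\cup J_i$, each child $g[Z_{i-1}]$ exists and $J_i$ is a flip of that child at $Z_{i-1}$. The *endpoint* of the run is $Z_e$.

A *$k$-chain from $Z$* is a concatenation of at most $k$ runs, possibly for different gates. The first starts at $Z$, and each later one starts at the preceding endpoint. The flips of a chain are disjoint from each other and from $Z$. The *length* of a run or chain is the total size of its flips.

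**LEMMA 4.** *Let $g$ be a node of height at most $k$. Let $Z\subseteq W$ satisfy $g(Z)\ne g(W)$, and let $b\ge0$ be an integer. Then at least one of the following holds:*

(a) *$g$ has a flip at $Z$ that is contained in $W$ and has size at most $b$;*

(b) *there is a $k$-chain from $Z$ of length exactly $b$, all of whose flips are contained in $W$.*

PROOF. If $b=0$, the empty chain gives (b). If $b\ge1$ and $g$ is a literal, its variable gives (a). So assume that $g$ is a gate, and use induction on $k$. There are two cases.

(1) *No child decides $g$ at $Z$.* Then some child $h$ decides $g$ at $W$, so $h(Z)\ne h(W)$. Apply the induction hypothesis to $h$. A chain gives (b). A flip $J$ makes $h$ decide $g$ at $Z\cup J$, so $J$ contains a flip of $g$, which gives (a).

(2) *Some child decides $g$ at $Z$.* Then none does at $W$. Take a longest $g$-run from $Z$ inside $W$ among those of length at most $b$. Let $b'$ be its length and $Z'$ its endpoint.

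If no child decides $g$ at $Z'$, then $Z'\setminus Z$ contains a flip of $g$ at $Z$, which gives (a). Otherwise $h=g[Z']$ satisfies $h(Z')\ne h(W)$. By maximality, $h$ has no flip at $Z'$ inside $W$ of size at most $b-b'$. The induction hypothesis therefore gives a $(k-1)$-chain from $Z'$ inside $W$ of length $b-b'$. Appending it to the run gives (b). □

**LEMMA 5.** *For every regular $Y$ there is a family $\mathcal W$ of $K$-element sets, with*

$$|\mathcal W|\le\bigl(2^\ell(K+1)\bigr)^D(4L/q)^K,$$

*such that every $J$ with $|J|>K$ and $\partial_JA(Y)\ne0$ contains a member of $\mathcal W$.*

PROOF. A *probe* is a possibly empty sequence $(J_1,I_1),\dots,(J_e,I_e)$ in which the $J_i$ are pairwise disjoint, $I_i\subseteq J_i$, and $J_i$ is a flip of $A$ at $Y\cup I_1\cup\dots\cup I_{i-1}$. Its endpoint is $Y\cup I_1\cup\dots\cup I_e$.

A *witness* is a probe followed by a $D$-chain from its endpoint, such that all the flips are pairwise disjoint and have total size $K$. Let $\mathcal W$ contain, for each witness, the union of its flips.

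We first count witnesses. There are at most $2^K$ choices for the sequence of sizes of the flips. Pad the chain with empty runs so that it has $D$ runs. For each run, specify its gate and the number of flips before it. This can be done in at most $(2^\ell(K+1))^D$ ways.

Now choose the flips in order. At each step, the earlier choices determine both the node to be flipped and the current point. That point has the form $Y\cup U$ with $|U|\le K$. By regularity, a flip of size $i$ can be chosen in at most $(L/q)^i$ ways. Within the probe there are $2^i$ further choices for its subset. Multiplying gives the stated bound.

Next, let $|J|>K$ and $\partial_JA(Y)\ne0$. Consider the probes whose union $Q=J_1\cup\dots\cup J_e$ and endpoint $Z$ satisfy

$$Q\subseteq J,\qquad|Q|\le K,\qquad\partial_{J\setminus Q}A(Z)\ne0.$$

The empty probe qualifies. Take one with $|Q|$ maximum. Since $J\setminus Q$ is nonempty and the derivative is nonzero, some $V\subseteq J\setminus Q$ has $A(Z\cup V)\ne A(Z)$. Apply Lemma 4 with $W=Z\cup V$ and $b=K-|Q|$. All the flips that it supplies lie in $V$.

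If it supplies a flip $J'$ of $A$, then by identity (2) some $I'\subseteq J'$ has $\partial_{J\setminus(Q\cup J')}A(Z\cup I')\ne0$. Appending $(J',I')$ contradicts maximality. So it supplies a $D$-chain of length $K-|Q|$, and this completes a witness inside $J$. □

We can now compare a sparse pseudorandom set with a truly random one, when both are added to a denser random set.

**LEMMA 6.** *Let $1\le j\le\ell/4$ be an integer, and let $Lp/q\le\theta\le1/16$. Let $T$ be a random subset of $[m]$ such that*

$$\Pr[J\subseteq T]\le(2p)^{|J|}\qquad\text{for }|J|\le K,\tag{3}$$

$$\bigl|\Pr[J\subseteq T]-p^{|J|}\bigr|\le\eta\,p^{|J|}\qquad\text{for }|J|\le j.\tag{4}$$

*If $T^*\sim\mu_p$, and $Y\sim\mu_q$ is independent of $T$ and $T^*$, then*

$$\bigl|E\,A(Y\cup T)-E\,A(Y\cup T^*)\bigr|\le\eta+3(2\theta)^{j+1}+2^{-\ell}.$$

PROOF. Fix a regular $Y$, and truncate the expansion (1) by setting

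$$P(T)=\sum_{J\subseteq T,\ |J|\le j}\partial_JA(Y).$$

Suppose that $T$ contains no member of $\mathcal W$. By Lemma 5,

$$|A(Y\cup T)-P(T)|\le\sum_{J\subseteq T,\ j<|J|\le K}|\partial_JA(Y)|.$$

By (3) and regularity, the right side has expectation at most $\sum_{i>j}(2\theta)^i\le\frac87(2\theta)^{j+1}$.

By (3), the probability that $T$ does contain a member of $\mathcal W$ is at most

$$\bigl(2^\ell(K+1)\bigr)^D(8\theta)^K\le\bigl(2^\ell(K+1)\bigr)^D2^{-K}.$$

On this event we use the bound $|A(Y\cup T)-P(T)|\le1+\sum_{i\le j}(2m)^i\le3\cdot2^{K/4}$. Since $K=\ell^2$, the event contributes at most $2^{-\ell}/4$ for large $\ell$. Hence

$$E_T\,|A(Y\cup T)-P(T)|\le\tfrac87(2\theta)^{j+1}+2^{-\ell}/4.$$

The same holds for $T^*$, which also satisfies (3). By (4) and regularity,

$$|E\,P(T)-E\,P(T^*)|\le\eta\sum_{i\ge1}\theta^i\le\eta.$$

Add the three estimates and average over $Y$. By Lemma 3, the sets $Y$ that are not regular contribute at most $2^{-K}$. □

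We turn to the construction. A *test of rate $a$* is a random Boolean function $\tau$ on $\{0,1\}^n$ with $\Pr[\tau(x)=1]=a$ for every $x$. Fix an integer $\lambda\ge5$, a number $\gamma$ with $2^{1-\lambda}\le\gamma\le1/2$, and a test of rate $0<a\le\lambda^{-4}$.

Start with $q_0=1/2$. Given $q_{r-1}$, let $N_r$ be the least integer with $(1-a)^{N_r}\le\gamma q_{r-1}$, and define $p_r$ and $q_r$ by

$$p_r=(1-a)^{N_r},\qquad 1-q_{r-1}=(1-p_r)(1-q_r).\tag{5}$$

Stop at the first $R$ with $q_R\le2^{-2\lambda}$. Using independent copies $\tau_{r,i}$ of the test, let

$$F(x)=\bigvee_{r=1}^{R}\ \bigwedge_{i=1}^{N_r}\neg\tau_{r,i}(x).\tag{6}$$

By the choice of $N_r$ we have $\gamma q_{r-1}/2\le p_r\le\gamma q_{r-1}$. Since $q_{r-1}-q_r=p_r(1-q_r)$, it follows that $q_{r-1}/2\le q_r\le(1-\gamma/4)q_{r-1}$. Also, $e^{-aN_r}\ge p_r\ge2^{-3\lambda}$ for $r\le R$. Therefore

$$R\le6\lambda/\gamma,\qquad N_r\le3\lambda/a,\qquad p_r\le2\gamma q_r.\tag{7}$$

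Call the test *$(j,\zeta)$-good* for $x_1,\dots,x_m$ if

(i) $\Pr[\tau(x_s)=\tau(x_{s'})=1]\le a\lambda^{-4}$ for all $s\ne s'$, and

(ii) $\bigl|\Pr[\tau(x_s)=0\text{ for all }s\in J]-(1-a)^{|J|}\bigr|\le\zeta$ for all $J\subseteq[m]$ with $|J|\le j$.

Condition (ii) always holds with $j=1$ and $\zeta=0$.

**LEMMA 7.** *Suppose that the test is $(j,\zeta)$-good, that $j\le\lambda$, and that $\eta=12\lambda\zeta/a$ is at most 1. Then*

$$T_r=\{s\in[m]:\tau_{r,i}(x_s)=0\text{ for all }i\le N_r\}$$

*satisfies (3) and (4) with $p=p_r$, for every $K\le\lambda^2$.*

PROOF. Let $k=|J|\le\lambda^2$, and let $\sigma$ be the probability that one copy of $\tau$ vanishes at $x_s$ for all $s\in J$. Then $\Pr[J\subseteq T_r]=\sigma^{N_r}$. Note that $(1-a)^k\ge1-ka\ge1/2$. By Bonferroni's inequality and (i),

$$\sigma\le1-ka+\binom k2a\lambda^{-4}\le(1-a)^k\,(1+k^2a\lambda^{-4}).$$

By (7), $\sigma^{N_r}\le p_r^k\,e^{3k^2/\lambda^3}\le p_r^k\,e^{3k/\lambda}\le(2p_r)^k$. This is (3).

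If $k\le j$, then (ii) gives $\sigma=(1-a)^k(1+\epsilon)$ with $|\epsilon|\le2\zeta$. Since $2N_r\zeta\le\eta/2\le1/2$,

$$|(1+\epsilon)^{N_r}-1|\le e^{2N_r\zeta}-1\le4N_r\zeta\le\eta.$$

This is (4). □

**LEMMA 8 (MAIN LEMMA).** *For every $D$ there is $\ell_0$ with the following property. Let $\ell$ and $j$ be integers with $\ell_0\le\ell\le\lambda$ and $1\le j\le\ell/4$, and suppose that $\theta=2\gamma\ell^{D+3}$ is at most $1/16$. If the test is $(j,\zeta)$-good for $x_1,\dots,x_m$, then every circuit of depth $D$ and size $2^\ell$ has advantage at most*

$$\frac{6\lambda}{\gamma}\left(\frac{12\lambda\zeta}{a}+3(2\theta)^{j+1}+2^{1-\ell}\right)$$

*against $F$ on these points.*

PROOF. We may assume that $\eta=12\lambda\zeta/a$ is at most 1, since otherwise the bound is trivial. For $0\le r\le R$, let

$$X_r=T_1\cup\dots\cup T_r\cup Y_r,$$

where $Y_r\sim\mu_{q_r}$ is independent of the tests. The set $X_0$ is uniform. The set $X_R$ equals $\{s:F(x_s)=1\}$ unless $Y_R$ is nonempty, which has probability at most $mq_R\le2^{-\ell}$.

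To compare $X_{r-1}$ with $X_r$, fix $T_1,\dots,T_{r-1}$ and set the corresponding inputs of the circuit to 1. By (5), $Y_{r-1}$ is distributed as $Y_r\cup T^*$ for an independent $T^*\sim\mu_{p_r}$. By (7), $Lp_r/q_r\le\theta$.

Lemmas 6 and 7 now show that the acceptance probabilities on $X_{r-1}$ and $X_r$ differ by at most $\eta+3(2\theta)^{j+1}+2^{-\ell}$. Summing over the at most $6\lambda/\gamma$ values of $r$ proves the lemma. □

The special case stated in the introduction follows.

**COROLLARY 1.** *Take $\gamma=\lambda^{-3}$, and suppose that (i) holds. For fixed $D$ and large $\lambda$, every circuit of depth $D$ and size $2^{\lambda^{1/(2D+7)}}$ has advantage at most $1/\lambda$.*

PROOF. Use $j=1$, $\zeta=0$, and $\ell=\lceil\lambda^{1/(2D+7)}\rceil$. Then $\theta=o(1)$, and the bound of Lemma 8 is $288\lambda^{-2}\ell^{2D+6}+12\lambda^42^{-\ell}=o(1/\lambda)$. □

## 4. Learning by Constant Depth Circuits

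A learner receives independent uniform points $x_1,\dots,x_{m+1}\in\{0,1\}^n$ and the labels $f(x_1),\dots,f(x_m)$. It must guess $f(x_{m+1})$. We charge it only for what it does with the labels.

Formally, a *predictor* assigns to every tuple $(x_1,\dots,x_{m+1})$ a circuit $P$ on $m$ variables. The assignment may be arbitrarily hard to compute. The size and depth of the predictor are the largest size and depth of these circuits. Its *success probability* on $f$ is

$$\Pr\bigl[P(f(x_1),\dots,f(x_m))=f(x_{m+1})\bigr].$$

An ordinary circuit that reads both points and labels is a special case.

If a threshold gate is allowed, one gate suffices for all of $AC^0$. Write $z_s$ for the labels and $\chi_S$ for the characters of the cube. The prediction of [12] is determined by the sign of

$$\sum_{s=1}^m(2z_s-1)\sum_{|S|\le k}\chi_S(x_s)\chi_S(x_{m+1}),$$

where $k=\mathrm{polylog}(n)$ and $m=n^{\mathrm{polylog}(n)}$. Without such a gate we have the following bound.

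**THEOREM 1.** *For every $D$ there is $c>0$ such that the following holds for all large $n$. For every predictor of depth $D$ and size $2^{n^{1/(D+34)}}$, there is a depth-three formula on $n$ variables, with at most $n$ gates, on which its success probability is at most $1/2+n^{-c\log n}$.*

**4.1. THE HARD FORMULAS.** Fix constants $0<\alpha\le1/2$ and $\nu>0$, and put

$$\lambda=\lceil n^\alpha\rceil,\qquad\gamma=n^{-\nu},\qquad w=\lceil4\log\lambda\rceil+1,\qquad a=2^{-w}.$$

Choose independent uniform indices $i_1,\dots,i_{5w}\in[n]$ and a uniform vector $y\in\mathbf F_2^w$. Write $x^*=(x(i_1),\dots,x(i_{5w}))$, and define

$$\tau(x)=1\iff H_wx^*=y.$$

This is a test of rate $a\le\lambda^{-4}/2$. Let $F$ be given by (6).

Each $\neg\tau$ depends on at most $5w$ variables, so it is a CNF with at most $2^{5w}$ clauses. Thus $F$ is an OR of CNFs. By (7), and since $2^w\le4\lambda^4$, its number of gates is

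$$O(\lambda^22^{6w}/\gamma)=O(n^{\nu+26\alpha}).$$

**4.2. THE LOWER BOUND.** We prove that the labels produced by $F$ look uniform.

**THEOREM 2.** *Let $F$ be as above. Fix $D$ and $0<\kappa\le\alpha$ with $\kappa(D+3)<\nu$. Let $n$ be large and $m\le2^{n^\kappa}$. With probability at least $1-2^{-\sqrt n}$ over independent uniform points $x_1,\dots,x_m$, every circuit of depth $D$ and size $2^{n^\kappa}$ has advantage at most $n^{-(\alpha/5)\log n}$ against $F$.*

Two lemmas verify the hypothesis of the Main Lemma. Put

$$\beta=n^{-1/8},\qquad j=\lfloor(w\log n)/16\rfloor.$$

Call $x_1,\dots,x_m$ *balanced* if, for every nonempty $J\subseteq[m]$ with $|J|\le j$,

$$\Bigl|\frac1n\sum_{i=1}^n(-1)^{\sum_{s\in J}x_s(i)}\Bigr|\le\beta.$$

**LEMMA 9.** *For large $n$ and $m\le2^{\sqrt n}$, independent uniform points are balanced with probability at least $1-2^{-\sqrt n}$.*

PROOF. For fixed $J$ the $n$ signs are independent and uniform. By Hoeffding's inequality, the condition fails with probability at most $2\exp(-n^{3/4}/2)$. There are at most $(m+1)^j=2^{O(\sqrt n\log^2n)}$ sets $J$. □

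**LEMMA 10.** *For large $n$, the test is $(j,n^{-w/16})$-good for every balanced sequence.*

PROOF. For a row vector $v\in\mathbf F_2^w$, let $\psi_v(x)=(-1)^{v(H_wx^*+y)}$. Then

$$\tau=a+a\sum_{v\ne0}\psi_v,\qquad1-\tau=(1-a)-a\sum_{v\ne0}\psi_v.$$

The absolute values of the coefficients sum to 1 in the first expansion, and to at most 2 in the second.

Let $|J|\le j$, and let the vectors $v_s$, $s\in J$, not all be zero. We claim that

$$\Bigl|E\prod_{s\in J}\psi_{v_s}(x_s)\Bigr|\le\beta^w.$$

For $1\le t\le5w$, let $J_t$ be the set of $s\in J$ for which coordinate $t$ of $v_sH_w$ is 1. For fixed $y$, the expectation over the indices is, up to sign,

$$\prod_{t=1}^{5w}\Bigl(\frac1n\sum_{i=1}^n(-1)^{\sum_{s\in J_t}x_s(i)}\Bigr).$$

Some $v_sH_w$ has weight at least $w$, so at least $w$ of the sets $J_t$ are nonempty. Their factors have absolute value at most $\beta$, and the other factors equal 1. This proves the claim.

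Expanding $\tau(x_s)\tau(x_{s'})$, and using $j\ge2$ and $\beta\le1/4$, we get

$$\Pr[\tau(x_s)=\tau(x_{s'})=1]\le a^2+\beta^w\le2a^2\le a\lambda^{-4}.$$

This is (i). Expanding $\prod_{s\in J}(1-\tau(x_s))$ shows that its expectation is within $2^j\beta^w\le n^{-w/16}$ of $(1-a)^{|J|}$. This is (ii). □

PROOF OF THEOREM 2. By Lemma 9 we may assume that the points are balanced. Apply the Main Lemma with $\ell=\lceil n^\kappa\rceil$ and $\zeta=n^{-w/16}$. Its hypotheses hold for large $n$, by Lemma 10 and because $j=O(\log^2n)$ and $\theta=O(n^{\kappa(D+3)-\nu})=o(1)$.

We have $(2\theta)^{j+1}\le2^{-(j+1)}\le n^{-w/16}$ and $w\ge4\alpha\log n$. The advantage is therefore at most $n^{O(1)}\,n^{-(\alpha/4)\log n}\le n^{-(\alpha/5)\log n}$. □

PROOF OF THEOREM 1. Take $\alpha=\kappa=1/(D+33)$ and $\nu=(D+6)\alpha$. Then $F$ has $O(n^{(D+32)/(D+33)})$ gates, which is at most $n$ for large $n$.

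For each tuple of points, let $P$ be the predictor's circuit, and put

$$A(z_1,\dots,z_{m+1})=(P\wedge z_{m+1})\vee(\neg P\wedge\neg z_{m+1}).$$

After negations are pushed to the inputs, $A$ has depth $D+2$ and size at most $2\cdot2^{n^{1/(D+34)}}+5\le2^{n^\kappa}$. It accepts a uniform string with probability exactly $1/2$. It accepts the labels given by $F$ exactly when the prediction is correct.

Since $\kappa(D+5)<\nu$, Theorem 2 applies at depth $D+2$. The success probability, averaged over $F$, is thus at most

$$\tfrac12+n^{-(\alpha/5)\log n}+2^{-\sqrt n}.$$

Some formula in the support of $F$ gives no more than this average. □

The distribution of $F$ does not depend on the predictor, so the theorem also holds for randomized predictors.

## 5. Further Corollaries

We now derive the remaining consequences and examine the limits of Theorem 1.

**5.1. WEAK PSEUDORANDOM FUNCTIONS.** A random function is *weakly pseudorandom* if examples $(x_s,F(x_s))$ at uniform points cannot be distinguished from examples with independent uniform labels. One distribution serves against all constant depths.

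**LEMMA 11.** *For large $n$ there is a random depth-three formula with at most $n$ gates that has the following property. For every fixed $D$, it is weakly pseudorandom, with advantage $n^{-\Omega(\log n)}$, against circuits of depth $D$ and size $2^{n^{1/(2D+60)}}$.*

PROOF. Apply Theorem 2 with $\alpha=1/60$, $\nu=1/2$, and $\kappa=1/(2D+60)$, and average over the points. □

The key lists the indices and the vector $y$ of every test. When $n$ is a power of two, the key is a uniform bit string. Table lookup is in $AC^0$, so $F(x)$ is an $AC^0$ function of the key and $x$ together.

For a function in $AC^0$, the advantage cannot be pushed below inverse quasi-polynomial. Indeed, let $G=(-1)^F$. By [12], some set $S$ has $E\,\hat G(S)^2\ge n^{-\mathrm{polylog}(n)}$. This quantity is the expectation of $G(x_1)G(x_2)\chi_S(x_1)\chi_S(x_2)$, a statistic of two examples that has mean zero for uniform labels.

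**5.2. PSEUDORANDOMNESS ON SEPARATED INPUTS.** The points need not be random. It is enough that no two are close.

**LEMMA 12.** *Fix integers $d\ge3$ and $b\ge1$ and a constant $0<\delta_0\le1$. Put $\delta=\delta_0/\log^{d-3}n$. There is a random circuit $F$ of depth $d$ and polynomial size with the following property. For fixed $D$ and large $n$, on any points with pairwise Hamming distances at least $\delta n$, every circuit of depth $D$ and size $2^{n^{b/(2D+7)}}$ has advantage at most $n^{-b}$.*

PROOF. Put $\lambda=n^b$, $u=\lceil1/\delta\rceil$, and $w=\lceil10\log\lambda\rceil$. Let $\tau(x)=1$ when $x$ satisfies $w$ independent random equations

$$c_1x(i_1)\oplus\dots\oplus c_ux(i_u)=c_0,$$

in which all indices and coefficients are uniform and independent. This test has rate $a=2^{-w}\le\lambda^{-4}$.

Consider one equation and two points at distance at least $\delta n$. With probability at least $1-1/e>1/2$, some index falls where the points differ. In that case the two left sides differ with probability $1/2$. So both points satisfy the equation with probability at most $\frac12\cdot\frac34$. Both satisfy all $w$ equations with probability at most $a(3/4)^w\le a\lambda^{-4}$. Corollary 1 now bounds the advantage.

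By (7), $F$ uses polynomially many tests. If $d=3$, each test depends on $O(\log n)$ variables, so $\neg\tau$ is a CNF of polynomial size. If $d>3$, we use the standard polynomial-size circuits of depth $d-2$, with an OR on top, for the parity of $O(\log^{d-3}n)$ bits and for its negation. The function $\neg\tau$ is an OR of $w$ such circuits, so it too has depth $d-2$. In both cases $F$ has depth $d$. □

The required distance is within a factor $O(\log^2n)$ of the best possible. A polynomial-size circuit of depth $d$ has average sensitivity $O(\log^{d-1}n)$, by Boppana's sharpening [4] of [12]. Flipping $t$ distinct random coordinates of a uniform point therefore changes its value with probability $O((t/n)\log^{d-1}n)$. Suppose that $1\le t=o(n/\log^{d-1}n)$. By averaging, for any distribution on such circuits there are two fixed points at distance $t$ on which the equality test has advantage $1/2-o(1)$.

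**5.3. NO $AC^0$-NATURAL PROOFS ABOVE A LAYER OF PARITIES.** One fixed layer of parity gates moves all inputs far apart, and so defeats the neighboring-points attack.

**LEMMA 13.** *Fix integers $D\ge1$ and $c\ge2$. For large $k$ there is a random function on $k$ bits, computed by a polynomial-size depth-three formula in $5k$ fixed parities of the input, whose entire truth table fools circuits of depth $D$ and size $2^{k^c}$ with advantage at most $1/k$.*

PROOF. The $2^k$ points $vH_k$, for $v\in\mathbf F_2^k$, have length $n=5k$ and pairwise distances at least $n/5$. Take $F$ from Lemma 12 with $d=3$, $\delta_0=1/5$, and $b=c(2D+7)$. The required function is $v\mapsto F(vH_k)$. □

Consequently, if such a circuit accepts more than a $1/k$ fraction of all truth tables, it accepts a function of this form. Razborov and Rudich [17] proved the corresponding barrier for circuits with parity gates at arbitrary levels. Lemma 13 shows that parities at the inputs suffice.

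**5.4. THE DEPTH AND THE EXPONENT.** Theorem 1 fails for targets of depth two. This follows from the idea behind Verbeurgt's algorithm [20], and we include the argument for comparison.

Let $f$ be a DNF with $M$ terms, and let $\epsilon>0$. Put $w=\lceil\log(2M/\epsilon)\rceil$ and $m=\lceil2(2n+1)^w/\epsilon\rceil$. Predict 1 if some term of width at most $w$ is satisfied by $x_{m+1}$ and by no example labeled 0. As a function of the labels this is an OR of ANDs, of size $n^{O(w)}$.

A false 0 requires $x_{m+1}$ to satisfy a term of $f$ wider than $w$, which has probability at most $M2^{-w}\le\epsilon/2$. A given term causes a false 1 with probability $\sigma(1-\sigma)^m\le1/m$, where $\sigma$ is the probability that the term is true and $f$ is false. There are at most $(2n+1)^w$ terms, so the total error is at most $\epsilon$. CNFs are handled dually.

Finally, the order $1/D$ of the exponent in Theorem 1 cannot be improved without a major separation. Consider the predictor that evaluates the lexicographically first depth-three formula with at most $n$ gates that agrees with $n^3$ examples. There are $2^{O(n^2)}$ such formulas, so a union bound shows that it succeeds with probability $1-o(1)$. Its prediction is computable in the polynomial hierarchy.

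If $NP$ has polynomial-size formulas, then so does this predictor. The standard depth reduction for formulas then gives it circuits of depth $D$ and size $2^{n^{O(1/D)}}$. Hence a lower bound $2^{n^{\kappa(D)}}$ with $D\kappa(D)\to\infty$ would show that $NP$ does not have polynomial-size formulas.

## References

1. AJTAI, M., AND LINIAL, N. The influence of large coalitions. *Combinatorica 13* (1993).
2. AJTAI, M., AND WIGDERSON, A. Deterministic simulation of probabilistic constant depth circuits. In *Proceedings of FOCS*, 1985.
3. APPLEBAUM, B., AND RAYKOV, P. Fast pseudorandom functions based on expander graphs. In *Proceedings of TCC*, 2016.
4. BOPPANA, R. B. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett. 63* (1997).
5. CHATTOPADHYAY, E., HATAMI, P., HOSSEINI, K., AND LOVETT, S. Pseudorandom generators from polarizing random walks. *Theory Comput. 15* (2019).
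6. CHATTOPADHYAY, E., HATAMI, P., LEE, C. H., LOVETT, S., TAL, A., AND VIOLA, E. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
7. DEGWEKAR, A., VAIKUNTANATHAN, V., AND VASUDEVAN, P. N. Fine-grained cryptography. In *Proceedings of CRYPTO*, 2016.
8. HARSHA, P., MOLLI, T., AND SHANKAR, A. Criticality of $AC^0$-formulae. In *Proceedings of CCC*, 2023. arXiv:2212.08397.
9. HÅSTAD, J. On the correlation of parity and small-depth circuits. *SIAM J. Comput. 43* (2014).
10. KELLEY, Z. An improved derandomization of the switching lemma. In *Proceedings of STOC*, 2021.
11. KHARITONOV, M. Cryptographic hardness of distribution-specific learning. In *Proceedings of STOC*, 1993.
12. LINIAL, N., MANSOUR, Y., AND NISAN, N. Constant depth circuits, Fourier transform, and learnability. *J. ACM 40*, 3 (1993), 607–620.
13. LOFF, B., SHERIF, S., TALEBANFARD, N., AND UGAZIO, F. The Switching Lemma shows what the Switching Lemma cannot prove: an unconditional natural-proofs barrier. arXiv:2606.12631, 2026.
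14. LYU, X. Improved pseudorandom generators for $AC^0$ circuits. In *Proceedings of CCC*, 2022.
15. RAZ, R., AND TAL, A. Oracle separation of BQP and PH. In *Proceedings of STOC*, 2019.
16. RAZBOROV, A. A. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*. Birkhäuser, 1995.
17. RAZBOROV, A. A., AND RUDICH, S. Natural proofs. *J. Comput. Syst. Sci. 55* (1997).
18. ROSSMAN, B. Criticality of regular formulas. In *Proceedings of CCC*, 2019.
19. TAL, A. Tight bounds on the Fourier spectrum of $AC^0$. In *Proceedings of CCC*, 2017.
20. VERBEURGT, K. Learning DNF under the uniform distribution in quasi-polynomial time. In *Proceedings of COLT*, 1990.
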